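# Exact Polynomial-Time Training of Set-Valued Structured SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

The direct way to predict several structured outputs for one input is a structured support vector machine whose outputs are *sets* of labels. Lampert (2011) presumed that training this model is intractable, because a single constraint can involve exponentially many labels. We ask whether such constraints matter at the optimum.

They do not, provided the feature map has a constant entry. For both the sum loss and the max loss, the optimum can be computed exactly in polynomial time from $K$-best lists, although evaluating the objective is #P-hard. For convex margin losses of at most exponential growth, we determine up to constants the accuracy that such lists allow. Exact training is possible precisely when the loss reaches zero at a corner. Finally, the trained model attains the minimax Hamming risk on separable data, independently of the number of labels, if its predictions are capped in size. Every per-label prediction rule needs a sample size linear in the number of labels.

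## 1 Introduction

An image can show several objects, and a sentence can have several valid parses. Lampert [1] formalized such tasks as *multi-label structured prediction*: one predicts a subset of a label set $\mathcal Y$ that is too large to enumerate. The obvious model is a structured support vector machine (SSVM) [2] over the power set of $\mathcal Y$, called the $\mathbb P$-SSVM. Section 4.1 of [1] raises two objections to it. Its most violated constraint can contain all of $\mathcal Y$, so training is presumed intractable. In addition, the available generalization bounds call for on the order of $|\mathcal Y|$ examples. These objections motivate a different objective, MLSP, which penalizes only the worst label of each example.

In this paper we ask *how many labels one has to see in order to find the $\mathbb P$-SSVM optimum*. After fixing notation in Section 2, we show in Section 3.1 that the answer is governed by the number of correct labels in the training set and does not depend on $|\mathcal Y|$. This refutes the presumption for feature maps with a constant entry, which is how [1] models a bias. Section 3.2 gives a generalization bound free of $|\mathcal Y|$, and Section 3.3 a working set method. Section 3.4 traces the second objection to the prediction rule, which the $\mathbb P$-SSVM shares with MLSP. We discuss earlier work in Section 4, determine where tractability ends in Section 5, and conclude in Section 6. Proofs not given in the text are in the supplemental material.

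## 2 Set-valued structured SVMs

We are given examples $(x^i,Y^i)$, $i=1,\dots,n$, where $Y^i\subseteq\mathcal Y$ and $r=|\mathcal Y|$ is finite. Labels in $Y^i$ are *positives*, with $v^i_y=1$. The others are *negatives*, with $v^i_y=-1$. The total number of positives is $N=\sum_i|Y^i|$.

Scores are $f_w(x,y)=\langle w,\psi(x,y)\rangle$, where $\psi$ maps into a Hilbert space $\mathcal H$ and $\|\psi\|\le s$. Unless stated otherwise, there is a **constant feature**: a unit vector $\mathbf e$ with $\langle\mathbf e,\psi(x,y)\rangle=1$ for all $x,y$.

A *set loss* is a function with $0\le\Delta(Y,Z)\le\Lambda|Y\ominus Z|$, where $\ominus$ is the symmetric difference and $\Lambda>0$. Given costs $\lambda(Y,y)\in[0,\Lambda]$, the *sum loss* and the *max loss* of [1] are the sum and the maximum of $\lambda(Y,y)$ over $y\in Y\ominus Z$. The *Hamming loss* is $|Y\ominus Z|$, without normalization. We also consider the *Jaccard loss* $1-|Y\cap Z|/|Y\cup Z|$ and the *F1 loss* $1-2|Y\cap Z|/(|Y|+|Z|)$. All of these are zero when $Y=Z$, and the last three have $\Lambda=1$.

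With $c=C/n$, the $\mathbb P$-SSVM solution $w^*$ is the minimizer of

$$J(w)=\tfrac12\|w\|^2+c\sum_i H_i(w),\qquad H_i(w)=\max_{Z\subseteq\mathcal Y}V_i(w,Z),\tag{1}$$

$$V_i(w,Z)=\Delta(Y^i,Z)+\sum_{y\in Z}f_w(x^i,y)-\sum_{y\in Y^i}f_w(x^i,y).$$

For the sum loss this gives

$$H_i(w)=\sum_{y\in\mathcal Y}\big[\lambda(Y^i,y)-v^i_yf_w(x^i,y)\big]_+ .\tag{2}$$

We access $\mathcal Y$ through a *$K$-best oracle*. Given $i$ and $w$, it returns the $K$ negatives of largest $f_w$ and the $K$ negatives of largest $f_w+\lambda$, with their features and costs. The two lists coincide when costs are constant or absent. The training procedure proposed for MLSP also relies on $K$-best inference.

## 3 Training from short lists

### 3.1 Exact training

Let $H_i^K$ and $J^K$ be obtained from (1) by allowing only sets $Z$ with at most $K$ *false positives*, that is, $|Z\setminus Y^i|\le K$. Let $w^K$ minimize $J^K$, and put

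$$B=\Lambda+3cN,\qquad M=B/c=3N+\Lambda n/C .$$

We call $\Delta$ *local* if, for any scores, every $Z$ that does not maximize $V_i$ is strictly beaten by a set with at most one more false positive. We call it *subadditive* if $\Delta(Y,Z\cup A)\le\Delta(Y,Z)+\Delta(Y,Y\cup A)$ whenever $A$ is disjoint from $Y\cup Z$. The sum and max losses are local, and the Jaccard and F1 losses are subadditive (Supplement A).

**Theorem 1.**

*(a) If $\Delta$ is local and $K>M$, then $w^K=w^*$ and $J^K(w^K)=J(w^*)$.*

*(b) If $\Delta$ is subadditive and $K\ge M$, then $J(w^K-t\mathbf e)\le(1+2M/K)\,J(w^*)$ for $t=J^K(w^K)/(cK)$.*

*Proof.* Restrict each maximum in (1) to any family of sets containing $Y^i$, and let $w$ minimize the resulting objective $J'$. All loss terms are nonnegative, and $V_i(-\Lambda\mathbf e,Z)\le2\Lambda|Y^i|$ for every $Z$. Therefore

$$J'(w)\le\tfrac12\Lambda^2+2c\Lambda N\le\Lambda B,\qquad \|w\|\le\Lambda+2cN=B-cN.\tag{3}$$

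From now on let $w=w^K$.

(a) Suppose $H_i^K(w)<H_i(w)$ for some $i$. By locality, *every* set attaining $H_i^K(w)$ has exactly $K$ false positives. Along the direction $-\mathbf e$, the function $V_j(\cdot,Z)$ has slope $|Y^j|-|Z|$. The one-sided derivative of a finite maximum is the largest slope among its active terms. So the derivative of $H_j^K$ is at most $|Y^j|$ for every $j$, and at most $|Y^i|-K$ for $j=i$. The derivative of $J^K$ is then at most

$$\|w\|+c(N-K)\le B-cK<0,$$

contradicting optimality. Hence $J(w)=J^K(w)$. Since $J\ge J^K$ everywhere, $w$ minimizes $J$.

(b) We have $H_i^K(w)\le Kt$, and $t\le\Lambda$ by (3). Put $u=w-t\mathbf e$. Split any $Z$ into blocks $A_1,\dots,A_m$ of exactly $K$ false positives each and a remainder $Z_0$ with fewer than $K$. Subadditivity gives

$$V_i(u,Z)\le V_i(u,Z_0)+\sum_jV_i(u,Y^i\cup A_j).$$

The first term is at most $H_i^K(w)+t|Y^i|$. Each of the others is at most $H_i^K(w)-Kt\le0$. Thus

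$$J(u)\le J^K(w)+t(\|w\|+t/2+cN)\le J^K(w)+2Bt=(1+2M/K)J^K(w),$$

and $J^K(w)\le J(w^*)$. □

The objectives $J$ and $J^K$ can differ exponentially at other points, for instance at $w=0$. This is the difficulty observed in [1], but an algorithm need not evaluate $J$ there.

**Theorem 2.** *Let the features be finite-dimensional, and let features, costs and $C$ be rational.*

*(a) For the sum loss and the max loss, $w^*$ can be computed exactly from a $(\lfloor M\rfloor+1)$-best oracle. The time is polynomial in $n$, $M$, $\dim\mathcal H$ and the maximal encoding length of these numbers.*

*(b) For the Jaccard and F1 losses, a $w$ with $J(w)\le(1+\epsilon)J(w^*)$ can be computed with time and list length polynomial in the same quantities and $1/\epsilon$.*

*(c) Consider any class of nonempty label sets $\mathcal Y\subseteq\{0,1\}^d$, with Hamming loss, $C\ge1$, and features given as affine functions of $y$. Exact $\mathbb P$-SSVM training is polynomial-time equivalent to optimizing a linear function over $\mathcal Y$.*

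By (c), exact training is polynomial for matchings, spanning trees and labelings of a chain. In this setting, learning to predict sets is exactly as tractable as predicting one label.

### 3.2 Generalization Properties

We now use the Hamming loss and assume i.i.d. examples with $|Y|\le k$. The prediction rule of [1] is

$$G_w(x)=\{y: f_w(x,y)>0\}.\tag{4}$$

The *capped* prediction $\bar G_w(x)$ consists of the $2k$ highest-scoring elements of $G_w(x)$, or all of them if there are fewer. It requires one $2k$-best inference.

Write $\mathcal R(G)=\mathbb E|Y\ominus G(x)|$, and let $\mathcal R^*$ be the Bayes risk. Let $L(u)=\mathbb E\sum_y[1-v_yf_u(x,y)]_+$ be the hinge risk. Its minimum over all measurable scores is $L^*=2\mathcal R^*$ [3].

**Theorem 3.** *Let $\beta>0$ and $C=\beta n/(10ks^2)$. For every $u\in\mathcal H$,*

$$\mathbb E\,\mathcal R(\bar G_{w^*})-\mathcal R^*\le L(u)-L^*+\beta L(u)+5\Big(1+\frac1\beta\Big)\frac{ks^2\|u\|^2}{n}.\tag{5}$$

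The size of $\mathcal Y$ does not occur in (5), even logarithmically. If $L(u)=0$, then $\beta=1$ gives risk at most $10ks^2\|u\|^2/n$. If $\inf_uL(u)=L^*$, the method is consistent as $\beta\to0$ and $\beta n\to\infty$. Moreover, $G_w(x)\ne Y$ implies $\bar G_w(x)\ne Y$, so $\mathcal R(\bar G_w)$ also bounds the 0/1 set risk of the uncapped rule.

### 3.3 Numeric Optimization

Theorem 2 uses the ellipsoid method. For the sum loss, ordinary hard negative mining also works, and it can be kernelized.

Start with a working set $S$ containing all positive pairs $(i,y)$. Let $J_S$ keep only the terms of (2) indexed by $S$, and repeat:

1. Compute the minimizer $w_S$ of $J_S$, a binary SVM problem.
2. Find the largest hinge term $g$ outside $S$, with $g=0$ if there is none. Lists of length $|S|+1$ suffice.
3. If $g\le\epsilon/(2B)$, return $w_S-g\mathbf e$. Otherwise add that term to $S$.

**Theorem 4.** *For $0<\epsilon<\Lambda B$, the procedure returns $w$ with $J(w)\le J(w^*)+\epsilon$. The number of negatives it adds is at most*

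$$8M\Big\lceil\log_2\frac{\Lambda B}{\epsilon}\Big\rceil+\frac{32s^2B^2}{\epsilon}.$$

The final shift matters because $w_S$ may still have exponentially many small violations. Lowering the bias removes them all, and the only loss terms it increases are the $N$ positive ones.

### 3.4 Prediction problem

The cap in Theorem 3 cannot be dropped. Call a predictor *per-label* if its decision about $y$ depends only on $y$ and $\psi(x,y)$. This includes (4), however $w$ was trained.

Consider all problems with $|\mathcal Y|=r\ge k\ge1$ and $|Y|\le k$ for which some $u$ satisfies $L(u)=0$ and $s\|u\|\le R$. The learner knows $\psi$, $k$ and $R$.

**Theorem 5.** *Let $R^2\ge27$. Up to absolute constant factors, the minimax expected Hamming risk is*

$$\min\{k,\;kR^2/n\}\ \text{ over all learners},\qquad \min\{k,\;rR^2/n\}\ \text{ over learners of per-label predictors}.$$

*The capped $\mathbb P$-SSVM attains the first rate.*

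Thus a sample size linear in $|\mathcal Y|$ is indeed necessary for rule (4) under the Hamming loss. This holds for MLSP as much as for the $\mathbb P$-SSVM. It does not conflict with the generalization bound of [1], which concerns the max loss.

## 4 Related Work

The $\mathbb P$-SSVM has been used with enumerable label sets [4]. We know of no earlier exact polynomial-time algorithm for implicit ones. For hard negative mining, Felzenszwalb et al. [5] prove finite termination, without a polynomial bound.

That a bias balances the dual weights of the two classes is classical, as is counting margin errors through dual weights [6]. The closest earlier work is PPDsparse [7]. It bounds the dual solution of a one-versus-all classifier through the number of positives, and derives sparse approximate solutions and an active set method for explicitly stored data. Theorem 4 is in the same spirit. Our other training results add exactness, non-additive set losses and matching lower bounds.

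The relation between shifts and sums of the $K$ largest terms appears in [8, 9]. Cardinality-constrained SSVM objectives are studied in [10, 11], and $K$-best oracles are used for smoothing in [12]. Those works use the $K$ largest terms to define a new objective, whereas Theorem 1(a) recovers the minimizer of the unrestricted one. Locality is a weak form of the single improvement property of [13].

The proof of Theorem 3 combines the leave-one-out technique of [14] with a calibration inequality for the capped rule. Mustafa et al. [15] give label-free bounds in expectation for SSVMs with bounded features. The set features of a $\mathbb P$-SSVM have norm up to $rs$, so those bounds grow with $r$ here. Bounds for the normalized Hamming loss [16] likewise acquire a factor $r$. Label sparsity has been exploited for other losses and for nonparametric estimators [17, 18, 19], and mistake bounds of order $kR^2$ are known for precision at $k$ [11]. The first lower bound in Theorem 5 uses the standard construction of [20].

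## 5 Limits of Tractability

### 5.1 Other margin losses

To see which property of the hinge is responsible, consider

$$J_\phi(w)=\tfrac12\|w\|^2+c\sum_{i,y}\phi\big(v^i_yf_w(x^i,y)\big).$$

Here $\phi$ is convex and non-increasing, with $\phi(0)=1$ and $\inf\phi=0$. Its one-sided derivatives satisfy $|\phi'|\le\kappa(1+\phi)$. If $\phi$ has a zero, we scale it so that the first zero is at $1$, and define

$$\omega(p)=\max\{t\in[0,1]:\phi(1-t)\le pt\}.$$

A *$K$-list method* is any map that computes a weight vector from $\mathcal Y$, $c$, the positives with their features, and the $K$-best lists for *all* $w$. Fix $N$ and $c$ with $cN\ge1$. Let $\varepsilon(K)$ be the infimum over such methods of the worst-case value of $(J_\phi(w)-\min J_\phi)/(cN)$, with no restriction on $|\mathcal Y|$.

**Theorem 6.** *If $\phi$ has no zero, then $\varepsilon(K)=\infty$ for every $K$. Otherwise, with $\gamma=2(1+\phi(-1))\exp(\kappa)$,*

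$$\tfrac12\,\omega\Big(\frac{N}{2K}\Big)\le\varepsilon(K)\le\gamma\,\omega\Big(\frac{\gamma N}{K}\Big).$$

*In particular, $\varepsilon(K)=0$ for some $K$ if and only if $\phi$ reaches zero with a nonzero left derivative.*

The theorem gives the following list lengths.

| Loss | List length for small error $\epsilon$ |
|---|---|
| hinge | $\Theta(N)$, also for $\epsilon=0$ |
| squared hinge | $\Theta(N/\epsilon)$ |
| $[1-z]_+^q$, fixed $q>1$ | $\Theta(N/\epsilon^{q-1})$ |
| logistic, exponential | no bound independent of $r$ |

The first row shows that the list length in Theorem 1(a) has the optimal order.

### 5.2 Hardness

The remaining distinctions hold for arbitrary algorithms.

**Theorem 7.** *There is a class of label sets $\mathcal Y\subseteq\{0,1\}^d$ with polynomial-time linear optimization on which the following tasks are #P-hard under Turing reductions, already for $n=C=1$ and affine features:*

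*(a) evaluating $J$ for the Hamming loss;*

*(b) computing $w^*$ for the Hamming loss without a constant feature;*

*(c) computing the minimizer of $J_\phi$ for the squared hinge;*

*(d) computing $w^*$ for the Jaccard loss or the F1 loss.*

On this class, the Hamming objective is #P-hard to evaluate, yet Theorem 2 minimizes it in polynomial time.

## 6 Summary and Discussion

With a constant feature, constraints containing many false positives do not affect the $\mathbb P$-SSVM optimum for either loss considered in [1]. Training is therefore polynomial given $K$-best inference. Exact training becomes #P-hard if the constant feature is removed, the hinge is squared, or the loss is changed to Jaccard or F1. Statistically, the dependence on $|\mathcal Y|$ comes from per-label prediction and disappears under a cap.

Two limitations remain. The running time depends on the value of $\Lambda n/C$, so it does not cover an exponentially small $C$, such as results from dividing the loss by $|\mathcal Y|$. Also, Theorem 3 holds in expectation for the minimizer, whereas the bound in [1] holds with high probability for all weight vectors.

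## Supplemental Material

### A. The four set losses

Fix an example and write $E=Y\ominus Z$, $\lambda_y=\lambda(Y,y)$ and $p_y=-v_yf_w(x,y)$. Then $V=\Delta+\sum_{y\in E}p_y$. For each loss we verify the property claimed in Section 3.1 and show how to compute $H^K$ from the oracle.

*Sum loss.* Here $V=\sum_{y\in E}(\lambda_y+p_y)$. A non-optimal $E$ is improved by adding or deleting one label, so the loss is local. The value $H^K$ is the sum of the hinge terms of the positives and the $K$ largest hinge terms of the negatives.

*Max loss.* Let $P=\{y:p_y>0\}$, and let $E$ be non-optimal. If $P\not\subseteq E$, adding an element of $P\setminus E$ strictly increases $V$. Suppose $P\subseteq E$. Any nonempty error set is no better than $P\cup\{y_0\}$, where $y_0$ is its costliest element. So some maximizer is $P$ or has this form, and it has at most one element outside $E$. The loss is therefore local.

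To compute $H^K$, maximize $\lambda_{y_0}+\sum_{y\in E}p_y$ over admissible $E$ and $y_0\in E$, and compare with $0$. If $y_0$ is a negative outside the list for $f_w+\lambda$, some member of that list is missing from $E$ and can replace $y_0$ without decreasing the value. Likewise, every other negative of $E$ can be taken from the list for $f_w$. It remains to try each candidate $y_0$ and choose the other elements greedily.

*Jaccard and F1.* For $Y=\emptyset$ both losses are the indicator of $Z\neq\emptyset$, which is subadditive. Otherwise let $a=|Y\cap Z|$ and $m=|Z\setminus Y|$. The loss is $1-p/(q+m)$, and $\Delta(Y,Y\cup A)=j/(q_0+j)$ for $j=|A|$, where

$$(p,q,q_0)=(a,\,|Y|,\,|Y|)\quad\text{or}\quad(2a,\,|Y|+a,\,2|Y|),$$

respectively. In both cases $p\le q$ and $pq_0\le q^2$. Adding $A$ to $Z$ thus increases the loss by at most $pj/(q(q+j))\le j/(q_0+j)$, which proves subadditivity. As in [10], $H^K$ is computed by trying all pairs $(a,m)$ with the highest-scoring positives and negatives.

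### B. Proof of Theorem 2

For (a) and (b), Theorem 1 reduces the task to computing $w^K$ for a polynomially bounded $K$. We have $J^K=\frac12\|w\|^2+\max_j\ell_j(w)$, where the affine functions $\ell_j$ have polynomial encoding length. By Supplement A, $J^K$ can be evaluated in polynomial time.

By Carathéodory's theorem, $-w^K$ is a convex combination of the gradients of at most $\dim\mathcal H+1$ active functions $\ell_j$. For these indices, consider the linear system

$$w=-\sum_j\alpha_j\nabla\ell_j,\qquad\alpha\ge0,\qquad\sum_j\alpha_j=1,\qquad\text{all }\ell_j(w)\text{ equal}.$$

It has a solution with $w=w^K$. Every solution minimizes the strictly convex objective formed from these $\ell_j$, so every solution has $w=w^K$. A feasible rational linear system has a solution of polynomial encoding length. Hence $w^K$ is rational, with polynomial encoding length.

A convex function given by an evaluation oracle can be minimized over a ball to accuracy $2^{-b}$ in time polynomial in $b$ and the input size [21, Theorem 4.3.13]. By (3), radius $B+1$ suffices. Strong convexity turns this into an approximation of $w^K$ to any polynomial number of bits. Continued fractions then recover $w^K$ exactly [21, Section 5.1].

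For (c), Lawler's procedure [22] lists the $K'$ best elements of $\mathcal Y$ using $O(K'd)$ linear optimizations with some coordinates fixed. Coordinates can be fixed by large weights. Taking $K'=K+|Y^i|$ implements the oracle, and $M\le3N+n$, so (a) applies.

Conversely, let $a(y)$ be an integer affine function to be minimized, shifted to be nonnegative on $\{0,1\}^d$. Take $n=C=1$, $Y^1=\emptyset$ and $\psi(y)=(a(y),1)$. Put $\psi_*=(\min_{\mathcal Y}a,1)$. At $w=-\psi_*/\|\psi_*\|^2$ all scores are at most $-1$, with equality for $\psi_*$. Thus $0\in w+[0,1]\psi_*\subseteq\partial J(w)$, so $w=w^*$, and $w^*$ reveals $\min a$. Replacing $a$ by $2^da+\sum_j2^{j-1}y_j$ makes the minimum value encode a minimizer. □

### C. Proof of Theorem 3

Let $\ell(w;x,Y)$ be the sum of all terms $[1-f_w(x,y)]_+$ with $y\in Y$ and the $4k$ largest terms $[1+f_w(x,y)]_+$ with $y\notin Y$. It is at most the full hinge loss, and it is $5ks$-Lipschitz in $w$.

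**Step 1: calibration.** We show that for every $w$,

$$\mathcal R(\bar G_w)+\mathcal R^*\le\mathbb E\,\ell(w;x,Y).\tag{6}$$

Fix $x$ and write $G=\bar G_w(x)$, $f_y=f_w(x,y)$ and $\eta_y=\Pr(y\in Y\mid x)$. Then $\sum_y\eta_y\le k$. Put $\theta_y=\eta_y/(1-\eta_y)$ if $y\notin G$ and $\eta_y<\frac12$, and $\theta_y=1$ otherwise. These weights lie in $[0,1]$ and sum to at most $|G|+2\sum_y\eta_y\le4k$. Hence

$$\mathbb E[\ell\mid x]\ge\sum_y\ell_y,\qquad\ell_y=\eta_y[1-f_y]_++(1-\eta_y)\theta_y[1+f_y]_+ .$$

Let $d_y$ be $\ell_y$ minus the error probability of $G$ on $y$, minus $\min(\eta_y,1-\eta_y)$. We need $\sum_yd_y\ge0$.

Let $\bar f_y$ be $f_y$ clipped to $[-1,1]$, and let $t=\max(\{0\}\cup\{\bar f_y:y\notin G\})$. Whenever $\theta_y=1$ we have $\ell_y\ge1+(1-2\eta_y)\bar f_y$. There are four cases.

- If $y\in G$ and $\eta_y\ge\frac12$, then $d_y\ge0\ge(1-2\eta_y)t$.
- If $y\in G$ and $\eta_y<\frac12$, then $d_y\ge(1-2\eta_y)\bar f_y\ge(1-2\eta_y)t$.
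- If $y\notin G$ and $\eta_y\ge\frac12$, then $d_y\ge(1-2\eta_y)\bar f_y\ge-2\eta_yt$.
- If $y\notin G$ and $\eta_y<\frac12$, then $\ell_y\ge2\eta_y$, so $d_y\ge0\ge-2\eta_yt$.

Summing gives $\sum_yd_y\ge t(|G|-2k)$. The right side is zero, because $t>0$ forces $|G|=2k$. This proves (6).

**Step 2: leave-one-out.** Draw $n+1$ examples. Let $\tilde J$ be their objective with the same $c$, and let $w$ be its minimizer. Optimality gives $w=\sum_ig_i$ with $g_i=\sum_y\alpha^i_yv^i_y\psi(x^i,y)$. Here $\alpha^i_y\in[0,c]$ equals $c$ if $v^i_yf_w(x^i,y)<1$ and equals $0$ if $v^i_yf_w(x^i,y)>1$. Consequently

$$\sum_{i,y}\alpha^i_y=\|w\|^2+c\sum_iH_i(w)\le2\tilde J(w).$$

Let $w^{-i}$ minimize the objective without example $i$. That objective is 1-strongly convex and has $g_i$ as a subgradient at $w$. So $\|w-w^{-i}\|\le\|g_i\|\le s\sum_y\alpha^i_y$, and

$$\sum_i\ell(w^{-i};x^i,Y^i)\le\sum_iH_i(w)+5ks^2\sum_{i,y}\alpha^i_y\le\frac{1+\beta}{c}\,\tilde J(w).$$

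Take expectations, divide by $n+1$, and use $\tilde J(w)\le\tilde J(u)$. By exchangeability,

$$\mathbb E\,\ell(w^*;x,Y)\le(1+\beta)\Big(L(u)+\frac{\|u\|^2}{2C}\Big).$$

Together with (6) and $L^*=2\mathcal R^*$, this is (5). □

### D. Proof of Theorem 4

At $w_S-g\mathbf e$ all terms outside $S$ vanish, so (3) gives

$$J(w_S-g\mathbf e)\le J_S(w_S)+g(B+g/2).$$

Since $J_S(w_S)\le J(w^*)$, this proves the accuracy claim. It also shows that the gap $h=J(w^*)-J_S(w_S)$ satisfies $h\le2Bg$ when $g\le2B$. For larger $g$ the same holds because $h\le\Lambda B\le B^2$.

By strong convexity, adding a term of value $g$ raises the minimum by at least

$$\min_{\delta\ge0}\Big(\tfrac12\delta^2+c[g-s\delta]_+\Big)\ge\tfrac12\min\{g^2/s^2,\;cg\}.$$

Assign an addition to phase $0$ if it starts with $h\le2\epsilon$, and to phase $j\ge1$ if it starts with $2^j\epsilon<h\le2^{j+1}\epsilon$. In phase $j$ we have $g>2^j\epsilon/(2B)$, and the total increase is at most $2^{j+1}\epsilon$. The phase therefore has at most $8M+16s^2B^2/(2^j\epsilon)$ additions. There are at most $\lceil\log_2(\Lambda B/\epsilon)\rceil$ phases, and summing finishes the proof. □

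### E. Proof of Theorem 5

**Upper bounds.** Theorem 3 gives $10kR^2/n$, and the capped rule never has loss above $3k$. Replacing $k$ by $r$ makes the cap void and gives $10rR^2/n$ for rule (4). The empty prediction is per-label and has risk at most $k$.

**Construction.** Let $d=\min\{n,\lfloor R^2/27\rfloor\}$ and $m=d(2n+1)$. Inputs are pairs $(j,T)$ with $1\le j\le m$ and $T\subseteq\mathcal Y$. For orthonormal $\mathbf e,e_0,\dots,e_m$, set

$$\psi((j,T),y)=\mathbf e+\mathbf 1[y\in T]\,(e_0+e_j).$$

Given a set $D$ of at most $d$ *hidden* indices, the correct output is $\emptyset$ if $j\in D$, and $T$ otherwise. The vector $u=-\mathbf e+2e_0-2\sum_{j\in D}e_j$ has $L(u)=0$ and $s^2\|u\|^2\le3(5+4d)\le R^2$.

**All learners.** Fix $T$ of size $k$. Give each $(j,T)$ with $j\le d$ probability $1/(2n)$, and put the remaining mass on $(d+1,T)$. Let $D$ be a uniform subset of $\{1,\dots,d\}$. Each $j\le d$ is unobserved with probability at least $\frac12$, and the expected loss on it is then at least $k/2$. The expected risk is at least $kd/(8n)$.

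**Per-label predictors.** Split the indices into $d$ blocks of size $2n+1$. Choose one hidden index in each block, uniformly and independently. Each hidden index has probability $1/(2n)$ and comes with $T=\mathcal Y$. The other $2nd$ indices share the remaining mass equally, at least $1/(4nd)$ each, and come with a uniform $T$ of size $k$.

Fix a block. With probability at least $\frac12$, its hidden index is unobserved. Given such a sample, that index is uniform among the $q\ge n+1$ unobserved indices of the block. Consider the pairs $(j,y)$ with $j$ among these indices. Let $\theta$ be the fraction for which the predictor accepts $y$ with feature $\mathbf e+e_0+e_j$.

False positives in this block contribute at least $\theta r/(2n)$ to the conditional expected risk. False negatives contribute at least

$$(1-\theta)\,qr\cdot\frac{q-1}{q}\cdot\frac kr\cdot\frac1{4nd}\ge(1-\theta)\frac{k}{4d}.$$

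Summing over blocks gives expected risk at least $\frac18\min\{k,rd/n\}$. Both lower bounds follow from $d\ge\min\{n,R^2/54\}$ and $r\ge k$. □

### F. Proof of Theorem 6

**Upper bound.** Put $a=1+\phi(-1)\ge2$ and $p=\gamma N/K$. Since $J_\phi(-\mathbf e)\le acN$, we always have $\varepsilon(K)\le a$. This settles the case $p\ge1$, where $\omega(p)=1$.

Let $p<1$. Keep only the $K$ largest negative terms of each example, and call the resulting convex objective $J_\phi^K$. It is determined by the lists. Its minimizer $w$ satisfies

$$\|w\|\le\sqrt{2acN}\le acN,\qquad\sum_{\text{positives}}\big(1+\phi(f_w)\big)\le2aN.$$

Suppose some example has $K$ negatives of score at least $t-1$, where $t>0$. Moving along $-\mathbf e$ preserves the order of the scores. By convexity, the retained negative terms of this example decrease at rate at least $cK\phi(1-t)/t$. No other negative term increases. The regularizer and the positive terms increase at total rate at most $(1+2\kappa)acN\le\gamma cN$. Optimality forces $\phi(1-t)\le pt$. Since $\phi(1-t)\ge t$ for $t\ge1$, we conclude that $t\le t_0:=\omega(p)$.

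All omitted terms therefore vanish at $w-t_0\mathbf e$. The growth condition gives $1+\phi(z-t_0)\le\exp(\kappa t_0)(1+\phi(z))$. Using $t_0\le1\le cN$,

$$J_\phi(w-t_0\mathbf e)\le J^K_\phi(w)+acNt_0+\tfrac12t_0^2+2acN\big(\exp(\kappa t_0)-1\big)\le\min J_\phi+\gamma cNt_0 .$$

**Lower bound.** Let $\psi_1=(1,1)$ and $\psi_2=(-1,1)$. All positives have feature $\psi_1$. In the first example, the first $K$ negatives have feature $\psi_1$ and the next $K$ have $\psi_2$. Its remaining negatives have $\psi_2$ in problem I and $\psi_1$ in problem II. Negatives of all other examples have $\psi_2$. With ties broken by index, the two problems have identical lists for every $w$.

Since $\psi_1\perp\psi_2$, the objective is a function of $\langle w,\psi_2\rangle$ plus

$$h_m(z)=z^2/4+cN\phi(z)+cm\,\phi(-z),\qquad z=\langle w,\psi_1\rangle,$$

where $m$ counts the negatives with feature $\psi_1$. In problem I this count is $K$. In problem II it tends to infinity with $r$. A method outputs the same value $z_m$ on both.

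If $\phi$ has no zero, it is strictly decreasing. At every fixed $z$, the left derivative of $h_m$ is then positive for large $m$, so the minimizer of $h_m$ tends to $-\infty$. Both $h_K$ and $h_m$ are $\frac12$-strongly convex. The larger of the two errors therefore tends to infinity.

Now let the first zero of $\phi$ be at $1$. Then $\min h_m\le h_m(-1)=\frac14+cN\phi(-1)$ for all $m$. If the error on problem II is unbounded, we are done. Otherwise $m\phi(-z_m)$ is bounded, so $\limsup z_m\le-1$ and

$$\liminf_m h_K(z_m)\ge\tfrac14+cN\phi(-1).$$

By convexity, $\phi$ has slope at most $-1$ on $(-1,0)$. For $t=\omega(N/(2K))$ this gives

$$h_K(t-1)\le\tfrac14+cN\big(\phi(-1)-t\big)+cNt/2 .$$

The error on problem I is thus at least $cNt/2$ in the limit.

Finally, $\phi(1-t)/t$ decreases to $|\phi'_-(1)|$ as $t\downarrow0$. So $\omega(p)=0$ for some $p>0$ exactly when $\phi'_-(1)\ne0$. □

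### G. Proof of Theorem 7

Let $\Gamma$ be a bipartite graph with $\mu\ge1$ perfect matchings. Computing $\mu$ is #P-hard [23]. For $m\ge1$ given in binary, let $\mathcal Y$ consist of two kinds of vectors:

- $(y,0,0)$, where $y$ is the incidence vector of a perfect matching of $\Gamma$;
- $(0,\mathrm{bin}(j),1)$, where $0\le j<m$.

Linear optimization over the first kind is an assignment problem. The second kind forms a union of $O(1+\log m)$ subcubes. So linear optimization over $\mathcal Y$ is polynomial. Write $\chi$ for the last coordinate.

(a) We have $J(0)=\mu+m$.

(b) Take $Y^1=\emptyset$ and $\psi=1-2\chi$. Then $J(w)=w^2/2+\mu[1+w]_++m[1-w]_+$, so $w^*$ has the sign of $m-\mu$. Binary search over $m$ finds $\mu$.

(c) Take $Y^1=\emptyset$ and $\psi=1$. The minimizer of $w^2/2+r[1+w]_+^2$ is $-2r/(2r+1)$, which determines $r=\mu+m$.

(d) Take $m=1$ and $Y^1=\{y_0\}$, where $y_0$ is the label with $\chi=1$. Let $\psi=(\delta\chi,1)$ with $\delta>0$, and write $w=(u,b)$. Put $\rho(j)=1/(1+j)$ for Jaccard and $\rho(j)=2/(2+j)$ for F1. Distinguishing whether $y_0\in Z$ gives

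$$H_1(w)=\max\Big\{1-\delta u-b+\mu[b]_+,\ \max_{0\le j\le\mu}\big(1-\rho(j)+jb\big)\Big\}.$$

With the first branch alone, the objective is minimized at $(\delta,0)$. There the two branches equal $1-\delta^2$ and $1-\rho(\mu)$. If $\rho(\mu)\ge\delta^2$, this point therefore minimizes $J$. Otherwise only the second branch is active near it, so $\partial J/\partial u=\delta\neq0$ and it is not the minimizer.

Exact training thus decides whether $\rho(\mu)\ge\delta^2$. For each $j$, one can compute a rational $\delta$ of $O(\log(j+2))$ bits with $\rho(j+1)<\delta^2\le\rho(j)$. Binary search again finds $\mu$. □
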